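\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\nrule}{\ensuremath{R_{|S|}}}
\newcommand{\crule}{\ensuremath{R_{c(S)}}}
\newcommand{\caprule}{\ensuremath{R_{\widehat{c(S)}}}}
\newcommand{\drule}{\ensuremath{R_{\|\;\|}}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Participatory Budgeting With Multiple Degrees:\\ A Short Proof by Merging and Thinning Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting (PB) with multiple degrees, each project can be funded at one of several permissible costs, and each voter approves a range of these costs. Sreedurga (2023) proved three theorems for this model. The cardinal utility rule is computable in polynomial time, the cost utility rule has an FPTAS, and the distance disutility rule has an FPTAS parameterized by the variance coefficient, whenever that coefficient is defined. We derive all three from one exchange argument, with the same or better running times. Two projects can be merged into one, and a project can be thinned to a few degrees while every attainable total (dis)utility moves only slightly. Repeating these steps leaves a single project, whose best degree is the answer. The proof needs no recurrence and no rounded instance, and it treats maximization and minimization at once. Both operations come from the knapsack literature; our contribution is the short common proof.
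\end{abstract}

\section{Introduction}\label{sec:intro}
Participatory budgeting (PB) lets residents vote on how a public budget is spent. Often a project can be carried out at several degrees of sophistication, each with its own cost. Sreedurga \cite{sreedurga} studied this setting with \emph{ranged approval votes}, in which a voter gives an interval of acceptable costs for every project. The main computational result of that paper consists of three theorems: an exact algorithm, a fully polynomial time approximation scheme (FPTAS), and a parameterized FPTAS. The first is proved with a dynamic programming table. Each of the other two rounds the scores against a lower bound on the optimum, runs the table on the rounded instance, and transfers the answer back through its own chain of inequalities.

The underlying problem is multiple-choice knapsack, whose approximation goes back to Chandra, Hirschberg, and Wong \cite{chw} and Lawler \cite{lawler}. Bansal and Venkaiah \cite{bv} give a fast FPTAS for the maximization version, and Bringmann, Fischer, and Nakos \cite[Section~5]{bfn} give one for the minimization version. The rounding used in \cite{sreedurga} follows Ibarra and Kim \cite{ik}.

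The work closest to ours, and the simplest knapsack FPTAS we know, is Sahni's \emph{interval partitioning} \cite{sahni}. It leaves the input unrounded and keeps one lightest partial solution in each profit interval. Our thinning step is this idea. Our merging step is the \emph{integration} of variables that Nakagawa and Iwasaki \cite{ni} alternate with pruning to solve nonlinear knapsack problems. Jansen and Kraft \cite{jk} likewise combine items and keep the smallest in each profit interval, for unbounded knapsack.

\paragraph{Our contributions} We prove all three theorems of \cite{sreedurga} from a single lemma, and no proof relies on an outside result. Two observations make the argument short. First, the model is closed under merging projects. A partial solution is then just a degree of a project, and the only thing to check is the exchange of one degree for a cheaper one. Second, the exchange bounds the change in score in \emph{both} directions. The algorithm therefore approximates every attainable score, and it need not know whether the rule maximizes or minimizes. The three theorems become three values of one parameter $k$, listed in Table~\ref{tab:results}. In a separate proposition, we also remove the variance coefficient from the third theorem.

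The gain is in the proof, and we claim no new result on knapsack. When unrolled, our algorithm is interval partitioning. For Theorem~\ref{the:crule} taken alone, our proof is Sahni's argument in another form and is not essentially shorter than his. What we add is that the exact theorem and the minimization theorem need no further algorithm or error analysis.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}
\textbf{Rule} & \textbf{Guarantee} & $\boldsymbol{k}$ & \textbf{Time here} & \textbf{Time in \cite{sreedurga}}\\
\hline
\nrule & exact & $mn+1$ & $O(m^2nt^*)$ & $O(m^2nt^*)$\\
\crule, \caprule & $1-\epsilon$ & $\lceil m/\epsilon\rceil$ & $O(m^2t^*/\epsilon)$ & $O(m^3t^*/\epsilon)$\\
\drule & $1+\epsilon$ & $\lceil m^2\gamma/\epsilon\rceil$ & $O(m^3\gamma t^*/\epsilon)$ & $O(m^3\gamma t^*/\epsilon)$
\end{tabular}
\caption{Results for $n$ voters, $m$ projects with at most $t^*$ funded degrees each, and $0<\epsilon\le1$. Times count arithmetic operations once the scores are known. The last row assumes that the variance coefficient $\gamma$ is defined.}
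\label{tab:results}
\end{table}

\paragraph{Organization of the paper} Section~\ref{sec:model} recalls the model and the rules. Section~\ref{sec:comp} proves the lemma and applies it to each rule in turn. Section~\ref{sec:summary} concludes.

\section{Model}\label{sec:model}
We use the model of \cite{sreedurga}. There are $n$ voters, $m$ projects, and a budget $b\ge0$. Project $j$ has degrees $P_j^0,\ldots,P_j^{t_j}$, and we write $t^*=\max_j t_j\ge1$. Every degree $p$ has a cost $c(p)\ge0$. The degree $P_j^0$ costs $0$ and stands for leaving the project unfunded. Voter $i$ reports bounds $l_i(j)\le h_i(j)$, both of which are costs of degrees of $j$. A set of degrees is \emph{valid} if it has exactly one degree of every project and its total cost is at most $b$.

\subsection{The PB Rules}\label{sec:rules}
Suppose project $j$ is funded at a degree $p$ of cost $x$, and write $l=l_i(j)$ and $h=h_i(j)$. The four rules differ in what voter $i$ derives from $p$.
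\begin{enumerate}
\item \textbf{Cardinal utility (\nrule):} $1$ if $l\le x\le h$ and $x\ne0$, and $0$ otherwise. (Our proof also holds without the condition $x\neq0$.)
\item \textbf{Cost utility (\crule):} $x$ if $l\le x\le h$, and $0$ otherwise.
\item \textbf{Cost capped utility (\caprule):} $\min(x,h)$ if $x\ge l$, and $0$ otherwise.
\item \textbf{Distance disutility (\drule):} $\max(l-x,\,0,\,x-h)$.
\end{enumerate}
The \emph{score} $s(p)\ge0$ is the sum of this quantity over the voters, and $s(S)=\sum_{p\in S}s(p)$. The first three rules select the valid sets of largest score, and the last selects those of smallest score. We write $\OPT$ for the score of a selected set.

As in \cite{sreedurga}, running times count arithmetic operations, including floors, and leave out the $O(nmt^*)$ operations that compute the scores from the votes. For rational input, all numbers we use have polynomial length.

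\section{Computational Complexity}\label{sec:comp}
Fix an integer $k\ge1$. We reduce an instance with two operations.
\begin{itemize}
\item \textbf{Merge} two projects. Replace them by one project whose degrees are the pairs consisting of a degree of each. Costs add, and so do scores.
\item \textbf{Thin} a project. Delete its degrees of cost above $b$, and let $M$ be the largest score of those left. Cut $[0,M]$ into $k$ cells of equal length. Among the degrees whose scores lie in the same cell, keep only a cheapest one.
\end{itemize}
Both operations leave every project with a degree of cost $0$, so $M$ is always defined. If $M=0$, we use a single cell. We identify a merged degree with the set of original degrees in it.

\begin{lemma}\label{lem:main}
Let the scores be non-negative, and let $W$ be the largest score of a valid set. Given $k$, one can list at most $k$ valid sets in $O(mkt^*)$ time so that, for every valid set $O$, some listed set $S$ satisfies
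\[
|s(S)-s(O)|\le \frac{mW}{k}.
\]
If all scores are integers and $k>W$, then some listed set has $s(S)=s(O)$.
\end{lemma}
\begin{proof}
Thin the first project. As long as there is a second project, merge the first two and thin the result. After $m$ thinnings one project remains, and we list its degrees.

\paragraph{Correctness} Merging does not change the valid sets, and thinning only removes some. Hence the listed sets, which cost at most $b$, are valid in the original instance. In every thinning we have $M\le W$, since a degree of cost at most $b$ extends to a valid set by leaving the other projects unfunded.

Now take a set that is valid just before a thinning, and exchange its degree in the thinned project for the degree kept in the same cell. The cost does not rise, so the new set is valid after the thinning. The score moves by at most $M/k\le W/k$. Starting from $O$ and doing this at each of the $m$ thinnings, we reach the required set $S$. If the scores are integers and $k>W$, every move is an integer of absolute value less than $1$, and so is zero.

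\paragraph{Running Time} A thinned project has at most $k$ degrees, so a merged project has at most $k(t^*+1)$. We store each by its cost, its score, and pointers to its two parts. Its cell has index $\min(k-1,\lfloor ks(p)/M\rfloor)$, or $0$ if $M=0$. With an array of $k$ cells, each operation thus takes $O(kt^*)$ time. Writing out the listed sets takes $O(mk)$ time, and the total is $O(mkt^*)$.
\end{proof}

\subsection{The Rule \nrule}
We begin with Theorem~1 of \cite{sreedurga}. Here the scores are small integers, so thinning loses nothing.

\begin{theorem}\label{the:nrule}
A set selected under \nrule{} can be found in $O(m^2nt^*)$ time.
\end{theorem}
\begin{proof}
The scores are integers in $[0,n]$, so $W\le mn$. Apply Lemma~\ref{lem:main} with $k=mn+1$ and return a listed set of largest score.
\end{proof}

\subsection{The Rules \crule{} and \caprule}
The next statement contains Theorem~2 of \cite{sreedurga} and its analogue for capped utilities. Its running time is smaller by a factor of $m$ than the one obtained there.

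\begin{theorem}\label{the:crule}
For \crule{} or \caprule{} and any $\epsilon\in(0,1]$, a valid set of total utility at least $(1-\epsilon)\OPT$ can be found in $O(m^2t^*/\epsilon)$ time.
\end{theorem}
\begin{proof}
Here $W=\OPT$, so with $k=\lceil m/\epsilon\rceil$ the error in Lemma~\ref{lem:main} is at most $\epsilon\,\OPT$. Return a listed set of largest score.
\end{proof}

\subsection{The Rule \drule}
This rule minimizes, and an unfunded project may have a positive score. Lemma~\ref{lem:main} already allows for both.

\subsubsection{Parameterized Approximation Algorithm (FPTAS)}
Let $q_{\max}$ be the largest score of a degree, and let $q_\sigma=\sum_{j}\min_t s(P_j^t)$. For $q_\sigma>0$, the \emph{variance coefficient} is $\gamma=q_{\max}/q_\sigma$. The following is Theorem~3 of \cite{sreedurga}. We spell out the conditions $q_\sigma>0$ and $\epsilon>0$, without which its time bound is undefined.

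\begin{theorem}\label{the:drule}
For \drule{}, any instance with $q_\sigma>0$, and any $\epsilon\in(0,1]$, a valid set of total disutility at most $(1+\epsilon)\OPT$ can be found in $O(m^3\gamma t^*/\epsilon)$ time.
\end{theorem}
\begin{proof}
Every valid set has score between $q_\sigma$ and $mq_{\max}=m\gamma q_\sigma$. Hence $m\gamma\ge1$ and $W\le m\gamma\,\OPT$. With $k=\lceil m^2\gamma/\epsilon\rceil\le 2m^2\gamma/\epsilon$, the error in Lemma~\ref{lem:main} is at most $\epsilon\,\OPT$. Return a listed set of smallest score.
\end{proof}

\subsubsection{Removing the Parameter}
The three theorems are now proved. The same exchange also gives an FPTAS for every instance, including those with $q_\sigma=0$. For this we borrow the standard bottleneck estimate of the optimum; see Lorenz and Raz \cite{lr} and, for multiple-choice knapsack, \cite[Section~5]{bfn}.

\begin{proposition}\label{pro:free}
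For \drule{}, any instance, and any $\epsilon\in(0,1]$, a valid set of total disutility at most $(1+\epsilon)\OPT$ can be found in $O(m^3t^*/\epsilon+mt^*\log(mt^*))$ time.
\end{proposition}
\begin{proof}
Let $\theta$ be the minimum of $\max_{p\in S}s(p)$ over all valid sets $S$, so that $\theta\le\OPT\le m\theta$. Run the algorithm of Lemma~\ref{lem:main} with $k=\lceil 2m^2/\epsilon\rceil$, but start each thinning by also deleting the project's degrees of score above $2m\theta$. Return a listed set of smallest score.

\paragraph{Correctness} Now $M\le2m\theta$, so an exchange moves the score by at most $\epsilon\theta/m$. Follow an optimal set through the exchanges. After $r\le m$ of them, its score is at most $\OPT+r\epsilon\theta/m\le2m\theta$. Since scores are non-negative, the extra deletion never removes its degree. Thus $M$ is defined and the next exchange is possible. The final set has score at most $\OPT+\epsilon\theta\le(1+\epsilon)\OPT$.

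\paragraph{Running Time} We have $\theta\le x$ exactly when every project has a degree of score at most $x$ and the cheapest such degrees, one per project, fit the budget together. This test takes $O(mt^*)$ time. Sorting the scores and using binary search therefore finds $\theta$ in $O(mt^*\log(2mt^*))$ time. The rest takes $O(mkt^*)=O(m^3t^*/\epsilon)$ time.
\end{proof}

\section{Summary}\label{sec:summary}
Allowing several degrees per project makes the PB model closed under merging, and this is what shortens the proofs. One exchange argument shows that merging and thinning preserve every attainable score up to $mW/k$. Three choices of $k$ then give the three theorems of \cite{sreedurga}, with the same or better running times. The lemma uses nothing about the votes beyond the fact that scores are non-negative and additive. The hardness results and the axiomatic analysis of \cite{sreedurga} are outside the scope of this paper.

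\begin{thebibliography}{10}
\small
\bibitem{bv} M.~S. Bansal and V.~Ch. Venkaiah. Improved fully polynomial time approximation scheme for the 0-1 multiple-choice knapsack problem. Manuscript, International Institute of Information Technology, Hyderabad, 2004.

\bibitem{bfn} K.~Bringmann, N.~Fischer, and V.~Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.

\bibitem{chw} A.~K. Chandra, D.~S. Hirschberg, and C.~K. Wong. Approximate algorithms for some generalized knapsack problems. \emph{Theoretical Computer Science}, 3(3):293--304, 1976.

\bibitem{ik} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4):463--468, 1975.

\bibitem{jk} K.~Jansen and S.~E.~J. Kraft. A faster FPTAS for the unbounded knapsack problem. arXiv:1504.04650, 2015.

\bibitem{lawler} E.~L. Lawler. Fast approximation algorithms for knapsack problems. \emph{Mathematics of Operations Research}, 4(4):339--356, 1979.

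\bibitem{lr} D.~H. Lorenz and D.~Raz. A simple efficient approximation scheme for the restricted shortest path problem. \emph{Operations Research Letters}, 28(5):213--219, 2001.

\bibitem{ni} Y.~Nakagawa and A.~Iwasaki. Modular approach for solving nonlinear knapsack problems. \emph{IEICE Transactions on Fundamentals}, E82-A(9):1860--1864, 1999.

\bibitem{sahni} S.~Sahni. General techniques for combinatorial approximation. \emph{Operations Research}, 25(6):920--936, 1977.

\bibitem{sreedurga} G.~Sreedurga. Participatory budgeting with multiple degrees of projects and ranged approval votes. arXiv:2305.10972, 2023.
\end{thebibliography}
\end{document}
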